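# Inducing Desired Equilibrium in Taxi Repositioning: A Sharp Complexity Threshold and an Exponential Gap between Single-Loop and Equilibrium-Based Incentive Design

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A platform pays one bonus per destination and wants the drivers' Nash equilibrium to meet a feasible demand. We determine when such a bonus can be found efficiently in the worst case. Fix the condition number $\kappa>1$ of the drivers' strongly monotone game and a bound $\rho$ on the ratio of fleet sizes. The answer changes at $\rho_c=(\kappa+1)/(\kappa-1)$, and at $\rho_c=(\sqrt\kappa+1)^2/(\sqrt\kappa-1)^2$ for potential games. For $\rho\le\rho_c$, polynomially many equilibrium observations give inverse-polynomial accuracy, and quadratic games are solved exactly in polynomial time. For every $\rho>\rho_c$, the quadratic problem is PPAD-complete at a small constant accuracy, and smooth games need exponentially many queries at inverse-polynomial accuracy. Above the same threshold, waiting for equilibrium can be exponentially costly. We construct smooth games, variationally stable on the profiles that meet demand, on which every designer that sees only equilibria and their small neighborhoods needs exponentially many queries to reach inverse-polynomial accuracy. On these games a proportional-integral bonus succeeds in polynomially many rounds, when drivers run mirror descent with exact gradients and a suitably small step.**

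## I. Introduction

A ride-hailing platform cannot order idle drivers to move, but it can attach a bonus to each region. Li, Niu, Li, Li, Xu and Wu [1] model the choice of bonuses as a bi-level problem. The drivers of each region form one agent, the agents play a strongly monotone game, and the platform minimizes the mismatch between equilibrium supply and demand. They update bonuses and strategies in a single loop and prove convergence under a Polyak–Łojasiewicz (PL) condition. Two questions remain. When can an optimal bonus be found efficiently? Does the single loop offer more than saving the cost of an inner equilibrium computation?

The methods in [2]–[5] adjust incentives more slowly than the agents learn, so that the designer in effect observes equilibria. The global guarantee of [2] assumes a strongly convex upper-level objective. Reference [4] reaches linear targets in unknown strongly monotone games, but it scales each player's price by that player's weight in the target. In [1], the bonus is the same for all origins, whereas supply is weighted by fleet size. For routing games with homogeneous users, polynomially many equilibrium observations suffice [6].

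On the negative side, the PPAD-hardness of pricing in [7] is inherited from the hardness of computing an equilibrium. In our setting every equilibrium is unique and easy to compute. The closest phase transition we know is that of [8] for performative stability, which also embeds a scaled-down fixed-point problem at the edge of a tractable class. It has neither a designer nor unequal weights.

This paper makes two contributions, both for feasible demand and fixed $\kappa$ and $\rho$.

1. We locate the exact fleet ratio $\rho_c$ at which the problem becomes intractable in the worst case (Theorems 3, 8 and 11). For quadratic games with $\rho_c<\rho\le\rho_c+1$, the best relative mismatch that can be guaranteed in polynomial time has order $\rho-\rho_c$, unless PPAD is solvable in polynomial time.
2. For every $\rho>\rho_c$, we give smooth games on which a single-loop rule reaches inverse-polynomial accuracy in polynomially many rounds, while every equilibrium-based method needs exponentially many queries (Theorem 13). The lower bound allows exact hypergradients. The upper bound assumes exact driver gradients and a small step. To our knowledge, no superpolynomial gap between these two kinds of incentive design was known.

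The hardness conflicts with [1, Lemma 5], which asserts the PL condition for quadratic payoffs. That proof treats the Jacobian of the equilibrium map as constant, which fails when nonnegativity constraints become active. For example, if the bonuses are far apart, every agent moves to its best-paid neighbor. The objective is then locally constant, whether or not it is optimal.

Section II gives the model and the algorithm. Section III contains the results and proofs. Section IV works out two examples, and Section V concludes.

## II. Basic Setup of Taxi Repositioning Problem

The city is a graph with self-loops on $N=\{1,\dots,n\}$. Node $i$ has neighbor set $N^i$, fleet size $v_i\in[1,\rho]$ and demand $d_i>0$. Unmarked norms are Euclidean.

### A. Drivers' Game at Lower Level

Agent $i$ chooses $x^i=[x^{ij}]_{j\in N^i}$ in the simplex $\Delta(N^i)$. Let $\mathscr A$ be the product of these simplices. Given a bonus $\theta\in\mathbb R^n$, the agent minimizes $u^i(x)-\theta^\top x^i$. The game is *quadratic* if, as in [1],

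$$u^i(x)=(x^i)^\top Q^ix^i+\sum_{j\ne i}(x^j)^\top R^{ji}x^i+(b^i)^\top x^i,\qquad Q^i\succeq0 .$$

Quadratic instances are given by rational data.

Let $F(x)=[\nabla_{x^i}u^i(x)]_{i\in N}$. We subtract from each block its mean, which does not affect the agents' choices. Define $(E\theta)^{ij}=\theta_j$ and $(Vx)^{ij}=v_ix^{ij}$, so that $\|E\|\le\sqrt n$. For strongly monotone $F$, the Nash equilibrium $x_*(\theta)$ is the unique $x\in\mathscr A$ such that

$$x^{ij}>0\ \Longrightarrow\ F^{ij}(x)-\theta_j\le F^{ij'}(x)-\theta_{j'}\quad\forall j'\in N^i. \tag{1}$$

Equivalently, $\langle F^i(x)-\theta,\tilde x^i-x^i\rangle\ge0$ for every $i$ and every $\tilde x^i\in\Delta(N^i)$.

### B. Incentive Designer at Upper Level

The supply after repositioning is $y(x)=E^\top Vx$, that is, $y_j=\sum_iv_ix^{ij}$. The designer minimizes

$$f_*(\theta)=\|y(x_*(\theta))-d\|^2 .$$

We call $\theta$ *$\varepsilon$-balancing* if $|y_j(x_*(\theta))-d_j|\le\varepsilon d_j$ for all $j$. The set of balanced profiles is $\mathscr A_d=\{x\in\mathscr A:y(x)=d\}$.

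When the payoffs are unknown, the designer knows the graph, $v$ and $d$, and has unlimited computing power. It learns about the game through queries of a given radius $\nu\ge0$.

- A *local query* at $x\in\mathscr A$ reveals $F$ at all points of $\mathscr A$ within distance $\nu$ of $x$.
- An *equilibrium query* at $\theta$ reveals $x_*(\theta)$ and answers the local query there.

An algorithm is *equilibrium-based* if it makes only equilibrium queries. For $\nu>0$, this includes double-loop methods that use exact hypergradients or higher derivatives. It also includes two-timescale methods whose observations are all made within distance $\nu$ of the current equilibrium.

Algorithm 1 is not equilibrium-based. The drivers use the entropic mirror descent step of [1], with exact gradients and no mixing. The designer observes only the supply and reacts at once. Each round evaluates $F$ at one point.

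**Algorithm 1** Proportional-integral bonus

> **Input:** step size $\beta$, gain $K$, horizon $T$
>
> **Initialization:** each $x_0^i$ uniform, $\lambda_0=0$
>
> **for** $k=0,\dots,T-1$ **do**
>
> 1. The designer posts $\theta_k=\lambda_k-K(y(x_k)-d)$.
> 2. The drivers set $x_{k+1}^{ij}\propto x_k^{ij}\exp\big(-\beta(F^{ij}(x_k)-\theta_{k,j})\big)$.
> 3. The designer sets $\lambda_{k+1}=\lambda_k-\beta(y(x_{k+1})-d)$.
>
> **Output:** $\bar\theta_T=\frac1T\sum_{k<T}\theta_k$

## III. Main Results

The following assumption holds throughout.

*Assumption 1:* The set $\mathscr A_d$ is nonempty. There are $\kappa>1$ and $U>0$ such that, for all $x,x'\in\mathscr A$,

$$\langle F(x)-F(x'),x-x'\rangle\ge\|x-x'\|^2,\qquad \|F(x)-F(x')\|\le\kappa\|x-x'\|,\qquad \|F(x)\|_\infty\le U .$$

Setting the monotonicity modulus to one only fixes the unit of money. These games form the *monotone class*. Those for which $F$ is a gradient form the *potential class*. Every result applies to each class, with its own threshold

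$$\rho_c=\frac{\kappa+1}{\kappa-1}\quad\text{(monotone)},\qquad \rho_c=\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2\quad\text{(potential)}.$$

The second assumption is used only where stated. It is a strong form of variational stability [9], weighted by fleet size and imposed only on balanced profiles.

*Assumption 2:* There are $x^\circ\in\mathscr A_d$ and $\sigma\in(0,1]$ such that $\langle VF(x),x-x^\circ\rangle\ge\sigma\|x-x^\circ\|^2$ for all $x\in\mathscr A_d$.

### A. Convergence Results

We first show that $\min f_*=0$. The argument is the classical one for normalized equilibria [10] and for tolls with heterogeneous users [11].

***Lemma 1:*** There is $x^\circ\in\mathscr A_d$ with

$$\langle VF(x^\circ),x-x^\circ\rangle\ge0\qquad\forall x\in\mathscr A_d. \tag{2}$$

For every such point, a shortest-path computation gives $\theta^\circ$ with $x_*(\theta^\circ)=x^\circ$ and $\|\theta^\circ\|_\infty\le2nU$.

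*Proof:* Existence follows from Brouwer's theorem. Whenever $x^{\circ ij}>0$ and $j'\in N^i$, draw an arc $j\to j'$ of length $F^{ij'}(x^\circ)-F^{ij}(x^\circ)$. Moving the same small number of drivers along each arc of a cycle preserves supply, so (2) excludes negative cycles. Let $\theta^\circ_j$ be the least length of a path ending at $j$, with the empty path allowed. Then $-2nU\le\theta_j^\circ\le0$, and (1) holds. ∎

The next lemma is the operator-angle criterion of Strang and Gustafson [12], [13], applied to differences of $F$.

***Lemma 2:*** If $\rho\le\rho_c$, then $VF$ is monotone on $\mathscr A$.

*Proof:* Let $b=x-x'\ne0$ and $b'=F(x)-F(x')$. Since $\|V-\frac{\rho+1}2I\|\le\frac{\rho-1}2$, the angle between $b$ and $Vb$ is at most $\arcsin\frac{\rho-1}{\rho+1}$.

In the monotone class, the angle between $b$ and $b'$ is at most $\arccos(1/\kappa)$. In the potential class, the Jacobian of $F$ along $\mathscr A$ is almost everywhere symmetric with spectrum in $[1,\kappa]$. Hence $\|b'-\frac{\kappa+1}2b\|\le\frac{\kappa-1}2\|b\|$, and the angle is at most $\arcsin\frac{\kappa-1}{\kappa+1}$. In both classes the bound equals $\arccos\frac{\rho_c-1}{\rho_c+1}$. The angle between $Vb$ and $b'$ is therefore at most $\pi/2$. ∎

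***Theorem 3:*** Fix $\kappa$ and $\rho$.

(1) If $\rho\le\rho_c$, then $2T$ equilibrium queries of radius $0$ give a bonus with $f_*(\theta)\le22\rho^2n^5U^2/T$. For quadratic games, a bonus with $f_*(\theta)=0$ is computable in polynomial time.

(2) If $\rho>\rho_c$, then a $(\rho-\rho_c)$-balancing bonus for quadratic games is computable in polynomial time.

*Proof:* (1) Let $Y(\theta)=y(x_*(\theta))-d$, $x=x_*(\theta)$ and $x'=x_*(\theta')$. Adding the agents' equilibrium inequalities gives $\|x-x'\|\le\|E(\theta-\theta')\|$, so $Y$ is $\rho n$-Lipschitz. Adding them with weights $v_i$ gives

$$\langle Y(\theta)-Y(\theta'),\theta-\theta'\rangle\ge\langle V(F(x)-F(x')),x-x'\rangle\ge0 .$$

Run the extragradient method on $Y$ from $0$ with step $1/(2\rho n)$. Its standard estimate for a monotone Lipschitz map [14] is

$$\|\theta_{k+1}-\theta^\circ\|^2\le\|\theta_k-\theta^\circ\|^2-\frac{3}{16\rho^2n^2}\|Y(\theta_k)\|^2 .$$

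Since $\|\theta^\circ\|^2\le4n^3U^2$, the best of $T$ iterates satisfies the bound.

For a quadratic game, (2) is a monotone affine variational inequality on a rational polytope. Its optimality conditions form a monotone linear complementarity problem. This is a convex quadratic program and is solvable exactly in polynomial time [15]. Lemma 1 then gives the bonus.

(2) Choose a rational $\rho'\in[1,\rho_c]$ with $\rho/\rho'-1\le\rho-\rho_c$. Keep $F$, put $v_i'=\min\{v_i,\rho'\}$, and set $d'=E^\top V'x^0$ for some $x^0\in\mathscr A_d$. Solve this instance exactly by part (1). Both $y_j(x_*(\theta))$ and $d_j$ then lie in $[d_j',(\rho/\rho')d_j']$, which proves the claim. ∎

Algorithm 1 needs no restriction on $\rho$ under Assumption 2. Its proportional term acts as an augmented Lagrangian penalty, in the spirit of elicited monotonicity [16]. Put

$$K=8\rho^2\kappa^2n^2/\sigma,\qquad L=\rho\kappa+K\rho^2n,\qquad \Lambda=\rho n\log n+2n^3U^2 .$$

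Applying Assumption 2 at $x^\circ+t(x-x^\circ)$ and letting $t\downarrow0$ shows that $x^\circ$ solves (2). Let $\theta^\circ$ be its bonus from Lemma 1.

***Lemma 4:*** Under Assumption 2, the map $\hat W(x)=V(F(x)-E\theta^\circ)+KVE(y(x)-d)$ is $L$-Lipschitz, and

$$\langle\hat W(x),x-x^\circ\rangle\ge\tfrac\sigma2\|x-x^\circ\|^2\qquad\forall x\in\mathscr A .$$

*Proof:* The Lipschitz bound follows from $\|VE\|\le\rho\sqrt n$. Write $W=V(F-E\theta^\circ)$, $D=\|x-x^\circ\|$ and $S=\|y(x)-d\|$.

View $V(x-x^\circ)$ as a signed flow on the bipartite graph of origins and destinations. It is conserved at origins and has imbalance $y(x)-d$ at destinations. Decompose it into cycles and simple paths between destinations, all agreeing with it in sign. The paths have total weight $\frac12\|y(x)-d\|_1$, and each has fewer than $2n$ edges.

Define $x'$ so that $V(x'-x^\circ)$ is the sum of the cycles. Sign agreement and the bounds on the paths give

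$$x'\in\mathscr A_d,\qquad x^\circ+(x-x')\in\mathscr A,\qquad \|x'-x^\circ\|\le D,\qquad \|x-x'\|\le nS .$$

Now expand

$$\begin{aligned}\langle W(x),x-x^\circ\rangle={}&\langle W(x)-W(x'),x-x^\circ\rangle+\langle W(x')-W(x^\circ),x-x'\rangle\\&+\langle W(x^\circ),x-x'\rangle+\langle W(x'),x'-x^\circ\rangle .\end{aligned}$$

Each of the first two terms is at least $-\rho\kappa nSD$. The third is nonnegative because $x^\circ=x_*(\theta^\circ)$. In the fourth, $\theta^\circ$ cancels, and Assumption 2 bounds it below by $\sigma(D^2-2nSD)$. The total is at least

$$\sigma D^2-4\rho\kappa nSD\ge\tfrac\sigma2D^2-KS^2 .$$

The remaining term of $\hat W$ contributes exactly $KS^2$. ∎

***Theorem 5:*** Let Assumption 2 hold and $0<\beta\le\sigma/(4L^2)$. Then Algorithm 1 satisfies $x_k\to x^\circ$ and

$$f_*(\bar\theta_T)\le\frac{\rho^2\kappa^2n}{T}\Big(2n+\frac{8\Lambda}{\beta\sigma}\Big).$$

*Proof:* Let $\mathcal L_k=\sum_iv_i\,\mathrm{KL}(x^{\circ i},x_k^i)+\frac12\|\lambda_k-\theta^\circ\|^2$, so that $\mathcal L_0\le\Lambda$. We have

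$$V(F(x_k)-E\theta_k)=\hat W(x_k)-VE(\lambda_k-\theta^\circ).$$

Apply the three-point identity of mirror descent and expand the update of $\lambda_k$. The terms $\beta\langle\lambda_k-\theta^\circ,y(x_{k+1})-d\rangle$ cancel, leaving

$$\mathcal L_{k+1}-\mathcal L_k=-\sum_iv_i\mathrm{KL}(x_{k+1}^i,x_k^i)-\beta\langle\hat W(x_k),x_{k+1}-x^\circ\rangle+\tfrac{\beta^2}2\|y(x_{k+1})-d\|^2 .$$

Put $D=\|x_{k+1}-x^\circ\|$ and $J=\|x_{k+1}-x_k\|$. By Pinsker's inequality and Lemma 4, the right side is at most

$$-\tfrac12J^2-\tfrac{\beta\sigma}2D^2+\beta LJD+\tfrac{\beta^2L^2}2D^2\le-\tfrac{\beta\sigma}4D^2 .$$

Thus $\mathcal L_k\le\Lambda$ and $\sum_{k\ge0}\|x_k-x^\circ\|^2\le2n+4\Lambda/(\beta\sigma)$. In particular, $x_k\to x^\circ$.

Let $\bar F=\frac1T\sum_{k<T}F(x_k)$ and $\hat x=x_*(\bar\theta_T)$. Up to a constant in each block, $\log x_T=-\beta T(\bar F-E\bar\theta_T)$. Therefore

$$\beta T\langle\bar F-E\bar\theta_T,x^\circ-\hat x\rangle\le-\langle\log x_T,x^\circ\rangle\le\mathcal L_T+n\log n\le2\Lambda .$$

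Strong monotonicity and the equilibrium condition at $\hat x$ give

$$\|x^\circ-\hat x\|^2\le\langle F(x^\circ)-E\bar\theta_T,x^\circ-\hat x\rangle\le\frac{2\Lambda}{\beta T}+\|F(x^\circ)-\bar F\|\,\|x^\circ-\hat x\| .$$

Hence $\|x^\circ-\hat x\|^2\le\frac{4\Lambda}{\beta T}+\frac{\kappa^2}T\sum_{k<T}\|x_k-x^\circ\|^2$. The result follows from $f_*(\bar\theta_T)\le\rho^2n\|x^\circ-\hat x\|^2$. ∎

### B. Hardness above the Threshold

Lemma 2 is only a sufficient condition for one proof technique. We now show that its threshold applies to all algorithms. Above $\rho_c$, we build a game in which a bonus moves small and large fleets in opposite directions and leaves supply unchanged. Supply is then governed by a small perturbation of the payoffs, in which we encode a fixed-point problem.

**Districts.** Fix the class, $\kappa$ and $\rho>\rho_c$, and let $\Delta=\min\{\rho-\rho_c,1\}$. Choose $q\in[\rho_c+\Delta/2,\rho_c+\Delta]$ with $\sqrt q$ rational. Choose positive even integers $p_1=qp_2$, and put $p=p_1+p_2$.

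A *district* is a clique on $p$ nodes. It has $p_1$ small nodes with $v_i=1$ and $p_2$ large nodes with $v_i=q$. Every demand equals $2p_1/p\in(1,2)$, so uniform strategies are balanced. The city is a disjoint union of districts, which interact through their payoffs.

Let $w\in\mathbb R^p$ equal $1$ on small nodes and $-1$ on large nodes. The plane $P=\mathrm{span}\{\mathbf 1,w\}$ consists of the vectors that are constant on each type. Put

$$t=\frac{\mathbf 1^\top w}p=\frac{q-1}{q+1},\qquad s=\sqrt{1-t^2}=\frac{2\sqrt q}{q+1} .$$

The vectors $w$ and $(t\mathbf 1-w)/s$ have equal length. Let $R$ be the Householder reflection that exchanges them. Define the rational matrix

$$M=I+\frac{\mathbf 1w^\top-w\mathbf 1^\top}{tp}\quad\text{(monotone)},\qquad M=\frac{I+sR}{1-s}\quad\text{(potential)} .$$

In both cases $M$ preserves $P$, is a multiple of the identity on $P^\perp$, and satisfies

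$$Mw\in\mathbb R\mathbf 1,\qquad z^\top Mz\ge\|z\|^2,\qquad \|M\|=\kappa_q . \tag{3}$$

Here $\kappa_q=1/t$ in the first case. In the second case $M$ is symmetric and $\kappa_q=(1+s)/(1-s)$. As a function of $q$, the number $\kappa_q$ has negative derivative and equals $\kappa$ at $\rho_c$.

Choose a rational $\eta$ between $\frac{\kappa-\kappa_q}{2(\kappa+1)}$ and $\frac{\kappa-\kappa_q}{\kappa+1}$. Then $\eta<1$ and $(1+\eta)\kappa_q+\eta\le\kappa$. Moreover, $\eta/\Delta$ is bounded below by a positive constant depending only on $\kappa$.

**Payoffs.** Split the destinations of each district into equal east and west halves. Let $e\in\{\pm1\}^p$ be positive on the east half. Write

$$x^i=\frac{\mathbf 1+z_ie}{p}+r^i,\qquad z_i=e^\top x^i\in[-1,1],\qquad r^i\perp\mathbf 1,e .$$

Thus $r^{ij}$ is the deviation of $x^{ij}$ from its mean over the half containing $j$. For a smooth function $\Psi(x)$, let $\Gamma(\Psi)$ be the game with

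$$u^i=(1+\eta)\Big[\frac{z_i(Mz)_i-\frac12M_{ii}z_i^2}{p}+\frac12\|r^i\|^2\Big]+\Psi(x),$$

where $z\in\mathbb R^p$ belongs to the district of $i$.

For $\Psi=0$, the map $F$ acts on each district as $(1+\eta)\,\mathrm{diag}(M,I)$ in the isometric coordinates $(z/\sqrt p,r)$. Call $\Psi$ *admissible* if $\|\nabla^2\Psi\|\le\eta$ on $\mathscr A$. By (3) and the choice of $\eta$, every admissible $\Psi$ gives a game in the chosen class.

Superscripts $(1)$ and $(2)$ denote averages over the small and large nodes of a district. For district $l$, define

$$a_l=\tfrac12(z^{(1)}-z^{(2)})\in[-1,1],\qquad \xi_l=\tfrac12(z^{(1)}+z^{(2)})=\frac{e^\top(y-d)}{2p_1}, \tag{4}$$

where $y-d$ is restricted to that district. Then $z=a_lw+\xi_l\mathbf 1+z^\perp$ with $z^\perp\in P^\perp$. Since $z_i^2\le p\|x^i\|^2$, the linear map $x\mapsto(a,\xi)$ has squared norm at most $(q+1)/2$.

Suppose that $\Psi=-\langle\xi,H(a)\rangle$ near a point $x$, for a smooth map $H$ with Jacobian $DH$. Differentiation gives

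$$F^i=\frac{G_i}{p}e+(1+\eta)r^i,\qquad G_i=(1+\eta)(Mz)_i+\frac{pv_i}{2p_1}\big(\partial_{\xi_l}\Psi+w_i\,\partial_{a_l}\Psi\big). \tag{5}$$

Because $Mw\in\mathbb R\mathbf 1$, the term $a_lMw$ cancels from the difference of the two averages. We obtain

$$G^{(1)}-G^{(2)}=\gamma H_l(a)-\gamma'(DH(a)^\top\xi)_l+\gamma''\xi_l, \tag{6}$$

where $\gamma=\frac{q^2-1}{2q}>0$ and $\gamma'=\frac{(q+1)^2}{2q}$. The constant $\gamma''$ is the difference between the small-node and large-node entries of $(1+\eta)M\mathbf 1$, so $|\gamma''|\le2\kappa\sqrt{q+1}$.

***Lemma 6:*** There is $C_0\ge1$, depending only on $\kappa$, with the following property. Let $\Psi=-\langle\xi,H(a)\rangle$ be admissible, and let each column of $DH$ have $\ell_1$-norm at most $1$. If $\theta$ is $\varepsilon$-balancing for $\Gamma(\Psi)$, then at $x_*(\theta)$, for every $l$,

$$a_l>-1+\varepsilon\ \Rightarrow\ H_l(a)\le C_0\varepsilon,\qquad a_l<1-\varepsilon\ \Rightarrow\ H_l(a)\ge-C_0\varepsilon .$$

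*Proof:* Exchanging the strategies of two nodes of the same type and district preserves (1). By uniqueness, such nodes play the same strategy. Let $i$ be a small node and $k$ a large node of district $l$. By (4), $\|\xi\|_\infty\le\varepsilon$.

We first bound $r$. Take $j,j'$ in the same half. By (5), $F^{ij}-F^{ij'}=(1+\eta)(x^{ij}-x^{ij'})$. Hence (1) shows that $x^{ij}>x^{ij'}$ implies $\theta_j>\theta_{j'}$. The same holds for $k$, so $x^{ij}-x^{ij'}$ and $x^{kj}-x^{kj'}$ cannot have opposite signs. Their sum is $(y_j-y_{j'})/p_1$, which has absolute value at most $4\varepsilon/p$. Thus $\|r^i\|_\infty,\|r^k\|_\infty\le4\varepsilon/p$.

Now let $a_l>-1+\varepsilon$. Then $z_i=\xi_l+a_l>-1$ and $z_k=\xi_l-a_l<1$. So $i$ uses some east node $j$, and $k$ uses some west node $j'$. By (1),

$$F^{ij}-F^{ij'}\le\theta_j-\theta_{j'}\le F^{kj}-F^{kj'} .$$

With (5) and the bound on $r$, this gives $G^{(1)}-G^{(2)}\le16\varepsilon$. By (6), $\gamma H_l(a)\le(16+\gamma'+|\gamma''|)\varepsilon$. The other implication is symmetric. The constants are bounded in terms of $\kappa$ because $\rho_c<q\le\rho_c+1$. ∎

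We reduce from PURE-CIRCUIT. Each variable of an instance is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ that satisfy two kinds of gates.

- A NOR gate has two inputs. Its output must be $1$ if both inputs are $0$, and $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

***Lemma 7** (Theorem 2.1 and Remark 2 of [17]):* PURE-CIRCUIT is PPAD-complete, even if the graph joining the inputs of each gate to its outputs has total degree at most $4$.

***Theorem 8:*** For every $\kappa>1$ there is $c_\kappa>0$ such that the following holds in each class. For every fixed $\rho>\rho_c$, finding a $c_\kappa\min\{\rho-\rho_c,1\}$-balancing bonus in a quadratic game is PPAD-complete. Hardness holds with only two fleet sizes.

*Proof:* Use one district per variable. For a NOR gate with inputs $j,k$ and output $l$, put $\hat H_l=a_j+a_k+1$. For a PURIFY gate with input $j$ and outputs $k,l$, put $\hat H_k=\frac12-a_j$ and $\hat H_l=-\frac12-a_j$. Let $H=\frac{\eta}{2(q+1)}\hat H$.

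The rows and columns of $D\hat H$ have $\ell_1$-norm at most $4$, so $\|D\hat H\|\le4$. Hence $\Psi=-\langle\xi,H(a)\rangle$ satisfies the hypotheses of Lemma 6. After dropping from $u^i$ the terms independent of $x^i$, the game is quadratic. Each $Q^i$ annihilates $\mathbf 1$ and is positive definite on $\mathbf 1^\perp$.

Choose $c_\kappa$ so that $\varepsilon=c_\kappa\Delta$ satisfies $\varepsilon\le\frac14$ and $C_0\varepsilon<\frac\eta{8(q+1)}$. Given an $\varepsilon$-balancing bonus, compute its equilibrium in polynomial time by [15]. Assign $1$ to variable $l$ if $a_l\ge\frac34$, assign $0$ if $a_l\le-\frac34$, and assign $\bot$ otherwise. By Lemma 6, $\hat H_l\ge\frac14$ forces the value $0$, and $\hat H_l\le-\frac14$ forces the value $1$.

At a NOR gate, two zero inputs give $\hat H_l\le-\frac12$, and an input equal to $1$ gives $\hat H_l\ge\frac34$. At a PURIFY gate, input $1$ gives $\hat H_k,\hat H_l\le-\frac14$, and input $0$ gives $\hat H_k,\hat H_l\ge\frac14$. For any input, $\hat H_k\ge\frac12$ or $\hat H_l\le-\frac12$. All gates are therefore satisfied.

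For membership, let $\delta>0$ be given in binary. Finding an approximate fixed point of a polynomial-time computable Lipschitz self-map of a rational polytope is in PPAD [18]. Applied to $x\mapsto\Pi_{\mathscr A_d}(x-VF(x))$, where $\Pi$ denotes projection, this gives $x\in\mathscr A_d$ with $\langle VF(x),x-x'\rangle\le\delta$ for all $x'\in\mathscr A_d$. Linear programming duality then gives $\theta$ with

$$\sum_iv_i\max_{\tilde x^i\in\Delta(N^i)}\langle F^i(x)-\theta,x^i-\tilde x^i\rangle\le\delta .$$

Each maximum is nonnegative and $v_i\ge1$, so the weights can be dropped. Strong monotonicity yields $\|x-x_*(\theta)\|^2\le\delta$. It suffices to take $\delta\le(\varepsilon\min_jd_j)^2/(\rho^2n)$. ∎

For smooth games we obtain an unconditional bound. We use Babichenko's randomized version of the lower bound of Hirsch, Papadimitriou and Vavasis [19].

***Lemma 9** ([20]):* There are absolute constants $\ell_0\ge1$ and $\varepsilon_0\in(0,1)$ with the following property. Let $h$ range over the self-maps of $[0,1]^m$ that are $\ell_0$-Lipschitz in the maximum norm. Every randomized algorithm that finds $\zeta$ with $\|h(\zeta)-\zeta\|_\infty\le\varepsilon_0$, with probability at least $1/2$ for each $h$, needs $2^{\Omega(m)}$ evaluations of $h$.

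We need a smoothing of $h$ that can be evaluated exactly from few of its values. The standard cover by shifted grids provides one.

***Lemma 10:*** For each such $h$ there is a smooth $g:\mathbb R^m\to[-2,2]^m$ such that:

(1) Its partial derivatives of order at most two are bounded by a fixed polynomial in $m$.

(2) If $\|g(\zeta)\|_\infty\le\varepsilon_0/2$, then $\Pi_{[0,1]^m}\zeta$ solves the problem of Lemma 9.

(3) If $|\zeta_l|\ge2$, then $\zeta_lg_l(\zeta)\ge0$.

(4) On any maximum-norm ball of radius $\omega/5$, where $\omega=\frac{\varepsilon_0}{(\ell_0+1)(m+1)}$, the map $g$ is determined by $m+1$ evaluations of $h$.

*Proof:* Let $g^0(\zeta)=\Pi_{[-1,2]^m}\zeta-h(\Pi_{[0,1]^m}\zeta)$ and $b=(m+1)\omega$. Consider the grids $b\mathbb Z^m+k\omega\mathbf 1$ for $k=0,\dots,m$. Take a smooth cutoff $\psi:\mathbb R\to[0,1]$ that equals $1$ for $|t|\le b/2-\omega/2$ and vanishes for $|t|\ge b/2-\omega/4$. Its first two derivatives can be taken to be $O(\omega^{-2})$. For each grid point $c$, put $\psi_c(\zeta)=\prod_l\psi(\zeta_l-c_l)$, and define

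$$g=\sum_c\psi_c\,g^0(c)\Big/\sum_c\psi_c .$$

Each coordinate of $\zeta$ is at distance less than $\omega/2$ from a cell boundary of at most one grid. There are $m$ coordinates and $m+1$ grids, so $\psi_c(\zeta)=1$ for some $c$. The denominator is thus at least $1$. Supports from the same grid are at least $\omega/2$ apart, so a ball of radius $\omega/5$ meets at most $m+1$ supports. This proves (1) and (4).

The map $g^0$ is $(\ell_0+1)$-Lipschitz, so $\|g-g^0\|_\infty\le\varepsilon_0/2$. The fixed-point residual at $\Pi_{[0,1]^m}\zeta$ is at most $\|g^0(\zeta)\|_\infty$, which gives (2). If $|\zeta_l|\ge2$, then $g^0_l(\zeta)$ has the sign of $\zeta_l$ and absolute value at least $1$, which gives (3). ∎

From here on, constants may depend on $\kappa$ and $\rho$, and $m$ is large. Use $2m$ districts and write $a=(a',a'')\in\mathbb R^m\times\mathbb R^m$. Define

$$H(a)=\big(\alpha\,g(m^2a'),\,0\big),\qquad \Psi_h=-\langle\xi,H(a)\rangle,\qquad \Gamma_h=\Gamma(\Psi_h),$$

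where $\alpha=m^{-C_1}$. By Lemma 10(1), we can fix $C_1\ge2$ so that $\Psi_h$, its gradient and its Hessian have norm at most $1/m$ on $\mathscr A$, and so that Lemma 6 applies. Set

$$\varepsilon=\frac{\alpha\varepsilon_0}{2C_0},\qquad \nu=\varepsilon^2 . \tag{7}$$

These games have $U=O(1)$ and $n=2mp$. Other values of $n$ are obtained by adding isolated nodes with $v_i=d_i=1$.

***Theorem 11:*** Fix the class, $\kappa$ and $\rho>\rho_c$. There is $C$ such that the following holds for queries of radius $n^{-C}$. Every randomized algorithm that finds an $n^{-C}$-balancing bonus with probability at least $1/2$, on all smooth $n$-node games with $U\le C$ and $d_j\in[1,2]$, needs $2^{\Omega(n)}$ queries. It may use both local and equilibrium queries.

*Proof:* Decreasing $\varepsilon$ or $\nu$ only makes the task harder. It therefore suffices to treat the games $\Gamma_h$ with the parameters (7).

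Since $m^2\nu=o(\omega)$, Lemma 10(4) shows that $m+1$ evaluations of $h$ determine $F$ on any ball of radius $2\nu$. This answers local queries.

For an equilibrium query, iterate $x\mapsto\Pi_{\mathscr A}(x-\kappa^{-2}(F(x)-E\theta))$. This map contracts by the factor $\sqrt{1-\kappa^{-2}}$, so $O(\log m)$ steps give a point within $\nu$ of $x_*(\theta)$. Determine $F$ on the ball of radius $2\nu$ around that point. The equilibrium is the only point of this ball that satisfies (1), and its $\nu$-neighborhood lies in the ball. Every query is thus answered exactly with $O(m\log m)$ evaluations of $h$.

Let $\theta$ be $\varepsilon$-balancing, obtain its equilibrium by one more query, and take $l\le m$. If $a_l>-1+\varepsilon$, Lemma 6 gives $H_l\le C_0\varepsilon$. Otherwise $m^2a_l\le-2$, and Lemma 10(3) gives $H_l\le0$. Symmetrically, $H_l\ge-C_0\varepsilon$. Hence $\|g(m^2a')\|_\infty\le\varepsilon_0/2$, and Lemmas 10(2) and 9 complete the proof. ∎

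### C. Exponential Advantage of the Single Loop

We now modify $\Gamma_h$ so that Assumption 2 holds. The modification is confined to two regions. One is a thin neighborhood of $\mathscr A_d$, which an equilibrium of $\Gamma_h$ enters only when the problem has already been solved. The other lies in a hidden random direction.

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac18]$ and $0$ on $[\frac14,\infty)$. For $\tau\in\{\pm1\}^m$, put $a^\circ=(0,\tau/2)$ and $\delta=\alpha/m$. Define

$$\Psi_{h,\tau}=\phi\Big(\frac{\langle\tau,a''\rangle}m\Big)\Psi_h-\delta\,\phi\Big(\frac{\|y-d\|^2}{\varepsilon^2}\Big)\langle\xi,a-a^\circ\rangle, \tag{8}$$

and let $\Gamma_{h,\tau}=\Gamma(\Psi_{h,\tau})$.

***Lemma 12:*** For large $m$, the function $\Psi_{h,\tau}$ is admissible. The game $\Gamma_{h,\tau}$ has $U=O(1)$ and satisfies Assumption 2 with $\sigma=\gamma\delta/4$.

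*Proof:* The first cutoff in (8) has bounded gradient and Hessian, so the first term has gradient and Hessian $O(1/m)$.

The second cutoff has gradient $O(1/\varepsilon)$ and Hessian $O(1/\varepsilon^2)$, because districts have fixed size. On its support, (4) gives $\|\xi\|\le\|y-d\|\le\varepsilon$. There the function $\langle\xi,a-a^\circ\rangle$ is $O(\varepsilon\sqrt m)$, its gradient is $O(\sqrt m)$, and its Hessian is $O(1)$. The second term therefore has gradient $O(\delta\sqrt m)$ and Hessian $O(\delta\sqrt m/\varepsilon)=O(m^{-1/2})$. This proves admissibility and the bound on $U$.

Near $\mathscr A_d$ we have $\Psi_{h,\tau}=-\langle\xi,\tilde H(a)\rangle$, where

$$\tilde H(a)=\phi(\langle\tau,a''\rangle/m)\,H(a)+\delta(a-a^\circ).$$

Lemma 10(3) and $|g_l|\le2$ give $\zeta_lg_l(\zeta)\ge-4$ everywhere. Hence $\langle H(a),a-a^\circ\rangle\ge-4\alpha/m=-4\delta$. Where the cutoff is nonzero, $\langle\tau,\tau/2-a''\rangle\ge m/4$, and so $\|a-a^\circ\|^2\ge m/16$. For $m\ge128$, it follows that

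$$\langle\tilde H(a),a-a^\circ\rangle\ge\tfrac\delta2\|a-a^\circ\|^2\qquad\text{for all }a. \tag{9}$$

Let $x^\circ$ have $z=a_l^\circ w$ and $r=0$ in district $l$. It is balanced because $\sum_iv_iw_i=0$. For $x\in\mathscr A_d$ we have $\xi=0$, and district $l$ contributes

$$(a_l-a_l^\circ)^2+\tfrac1p\|z^\perp\|^2+\sum_i\|r^i\|^2$$

to $\|x-x^\circ\|^2$. By (5), its contribution to $\langle VF(x),x-x^\circ\rangle$ is

$$\frac{p_1}p\big(G^{(1)}-G^{(2)}\big)(a_l-a_l^\circ)+\frac1p\sum_iv_iG_iz_i^\perp+(1+\eta)\sum_iv_i\|r^i\|^2 .$$

By (6), $G^{(1)}-G^{(2)}=\gamma\tilde H_l(a)$. The vector $G$ is the sum of a vector in $P$ and $\mu z^\perp$ for a scalar $\mu\ge1$. Since $z^\perp$ sums to zero on each type, the middle term is at least $\|z^\perp\|^2/p$. Sum over districts and use (9) and $p_1/p\ge\frac12$. This gives Assumption 2 with $\sigma=\gamma\delta/4\le1$. ∎

***Theorem 13:*** Fix the class, $\kappa$ and $\rho>\rho_c$. There is $C$ such that, for all large $n$, some family of smooth $n$-node games has the following properties. Its games share the graph, the fleets and the demands $d_j\in[1,2]$. They have $U\le C$ and satisfy Assumption 2 with $\sigma=n^{-C}$. Moreover:

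(1) Algorithm 1 with $\beta=\sigma/(4L^2)$ returns an $n^{-C}$-balancing bonus after $n^{O(1)}$ rounds.

(2) Every randomized equilibrium-based algorithm with query radius $n^{-C}$ that finds such a bonus with probability at least $2/3$, on each game of the family, needs $2^{\Omega(n)}$ queries.

For $\rho\le\rho_c$, no such family exists.

*Proof:* Take the games $\Gamma_{h,\tau}$, and take $C$ so large that $n^{-C}\le\min\{\nu,\gamma\delta/4\}$ and $U\le C$. Part (1) follows from Lemma 12 and Theorem 5, because $K$, $L$, $\Lambda$ and $1/\beta$ are polynomial in $n$ and $d_j\ge1$.

For part (2), it again suffices to use the parameters (7). Suppose an algorithm makes at most $T$ queries, and let its last query be its output. Fix $h$, run the algorithm on the unmodified game $\Gamma_h$ for at most $T$ queries, and draw $\tau$ uniformly and independently. The equilibria in this run do not depend on $\tau$. By Hoeffding's inequality, with probability at least $1-Te^{-m/512}$ they all satisfy

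$$\langle\tau,a''\rangle\le m/16 . \tag{10}$$

Suppose (10) holds throughout and no queried bonus is $\varepsilon$-balancing for $\Gamma_h$. Then $\|y-d\|>\varepsilon$ at every returned equilibrium. Within distance $2\nu$ of it, we have $\|y-d\|>\varepsilon/2$ and $\langle\tau,a''\rangle<m/8$, so $\Psi_{h,\tau}=\Psi_h$. By (1) and uniqueness, each answer is also the correct answer for $\Gamma_{h,\tau}$. With the same random choices, the run on $\Gamma_{h,\tau}$ is therefore identical, and it fails.

The algorithm fails on $\Gamma_{h,\tau}$ with probability at most $1/3$. Hence, for every $h$, its run on $\Gamma_h$ queries an $\varepsilon$-balancing bonus with probability at least $\frac23-Te^{-m/512}$. Such a bonus is recognized from the answer. Either $T>e^{m/512}/6$, or we have solved every $\Gamma_h$ with probability at least $1/2$. In the second case, the proof of Theorem 11 gives $T=2^{\Omega(m)}$. Since $m=\Theta(n)$, part (2) follows.

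The last statement follows from Theorem 3(1). ∎

## IV. Examples

The first example shows the mechanism behind the lower bounds. Take $q=4$, with eight small nodes and two large nodes in a district, so that $t=3/5$ and $s=4/5$. In $\Gamma(0)$, a small bonus for the east half produces $z=aw$ with $a>0$. The eight small fleets move east, the two large fleets move west, and supply does not change at any node. Here $\kappa_q=5/3$ in the monotone class and $\kappa_q=9$ in the potential class. With fleet ratio $4$, the problem is therefore tractable up to these condition numbers and hard for every larger one.

The second example is the payoff simulated in [1]. With travel costs $c_{ij}$, it is $u^i=\sum_jx^{ij}(y_j/d_j+c_{ij})$. For this game, $VF$ is the gradient along $\mathscr A$ of the strongly convex function

$$\sum_j\frac{y_j^2+\sum_i(v_ix^{ij})^2}{2d_j}+\sum_{i,j}v_ic_{ij}x^{ij}.$$

Thus $VF$ is monotone for all fleet sizes, and the obstruction above cannot occur in that experiment.

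More generally, suppose that $F^i(x)=\Phi^i(x^i,y(x))$ and that each $\Phi^i(\cdot,d)$ is $\sigma$-strongly monotone with $\sigma\le1$. The agents decouple on $\mathscr A_d$, so $VF$ is $\sigma$-strongly monotone there, and the solution of (2) satisfies Assumption 2. Under Assumption 1, Theorem 5 applies to these games for every $\rho$, even when agents react differently to congestion.

## V. Conclusions

Strong monotonicity makes the drivers' equilibrium easy to compute, but it does not make the right bonus easy to find. With one bonus per destination, worst-case tractability ends exactly at the fleet ratio $\rho_c$. Above it, there are smooth games in which reacting to drivers while they learn takes polynomially many rounds, and every equilibrium-based method takes exponentially many queries.

The hard games couple different districts through their payoffs, and the games in the query lower bounds are not quadratic. We do not know whether the separation persists when Assumption 2 is strengthened to strong monotonicity of $VF$ on $\mathscr A_d$.
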